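\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ve}{\varepsilon}

\title{Optimal designs for correlated observations\\ when the number of parameters is comparable\\ to the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regression with a dependent error process, a few observations can be almost as informative as the whole trajectory. We ask how much of this information can be kept with a bounded number of observations \emph{per parameter}, and which designs keep it. The question is answered for polynomial regression of degree $m$ with $N+1$ observations, where $m/N\to\rho\in(0,1]$. The class of error processes contains the Brownian motion, the Ornstein--Uhlenbeck process and all other regular triangular kernels.

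The extreme points of the Chebyshev polynomial of degree $N$ are asymptotically optimal among all designs, simultaneously for every convex non-increasing loss of the efficiencies with respect to the continuous time model. This includes the $D$-criterion. The limiting efficiencies are the values of $\sin^2x/x^2$ on $[0,\pi\rho/2]$ and do not depend on the kernel. Every asymptotically optimal design has the Chebyshev spacing between almost all neighbouring points. For the Brownian motion we also prove a matching guarantee in the Loewner ordering for all $N\ge m$.
\end{abstract}

\section{Introduction}

Design problems for correlated observations are not convex, and explicit solutions are rare. Exact results concern models with very few parameters [see, for example, \cite{HS11}]. Asymptotic results usually fix the model and let the sample size increase [see \cite{SY66,SY68} and \cite{ESS82}]. \cite{DPZ13} obtained approximate optimal designs for ordinary least squares estimation under special kernels, and \cite{PHM22} developed a convex relaxation which gives numerical bounds.

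A different line of work starts from the best linear unbiased estimator (BLUE) in the continuous time model [see \cite{DPZ16}]. \cite{DKZ17} wrote this estimator as a stochastic integral, discretized it, and used its variance as the benchmark for finite designs; \cite{DKS18} carried the idea over to series estimation. In the examples of \cite{DKZ17}, five observations give efficiencies above $98\%$ for one parameter, about $97\%$ for three and about $84\%$ for four. The optimal points hardly change when the Brownian motion is replaced by an Ornstein--Uhlenbeck process. In the multi-parameter examples the sample size barely exceeds the number of parameters, and asymptotics for a fixed model say nothing about this situation. We are therefore led to the following question. \emph{Which fraction of the information in the trajectory can be kept with a given number of observations per parameter, and by which designs?}

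In this paper we give the answer for polynomial regression. It is expressed by the function
\begin{equation}\label{S}
S(x)=\Big(\frac{\sin(\pi x/2)}{\pi x/2}\Big)^2,\qquad S(0)=1 .
\end{equation}
Section \ref{sec2} introduces the canonical efficiencies of a design, which are the eigenvalues of its information matrix relative to that of the trajectory. In Section \ref{sec3} we show for the Brownian motion that $N+1$ Chebyshev points keep at least the fraction $S(m/N)$ of the information about a polynomial of degree $m\le N$, in the Loewner ordering. Section \ref{sec4} contains the main result. If $m/N\to\rho\in(0,1]$, these points are asymptotically optimal for all convex non-increasing losses of the canonical efficiencies, the optimal values are explicit, and the optimal design is essentially unique. Numerical values are given in Section \ref{sec5}. In Section \ref{sec6} we prove that the limits are the same for a large class of kernels, which need not be Markovian. Two technical proofs are placed in the Appendix.

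We finally mention related work in numerical analysis. The number $1/S(1)=\pi^2/4$ is known as the limiting largest eigenvalue in the finite difference preconditioning of Fourier and Chebyshev collocation [see \cite{O80} and \cite{HLAD84}]. For $N=m$ and Legendre--Gauss--Lobatto points, an inequality of the type proved in Section \ref{sec3}, with an unspecified constant, is due to \cite{C94} and \cite{PR95} [see \cite{CGQ10} for computations]. \cite{BE24} studied cell averages on Chebyshev partitions in the uniform norm, and we use one of their identities. Our use of the first two moments of a concentration operator follows \cite{L67}. The passage from polynomials to band-limited functions is also a known tool in sampling theory [see \cite{OS07} and \cite{H26}], where it is applied to the stability of point evaluations. To our knowledge, this literature contains neither the sharp bound for general $N/m$ nor the optimality and uniqueness statements for the whole spectrum.

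\section{Efficiencies with respect to the continuous time model}\label{sec2}

Consider the regression model
\begin{equation}\label{model}
Y_t=\theta^Tf(t)+\ve_t,\qquad t\in[-1,1],
\end{equation}
where the $m+1$ components of $f$ form a basis of the polynomials of degree at most $m$, and $\{\ve_t\}$ is a centered Gaussian process with covariance kernel $K$. Other intervals are reduced to $[-1,1]$ by an affine map. A design $\xi$ consists of $N+1$ points $-1=t_0<t_1<\dots<t_N=1$, and the intervals $I_i=[t_{i-1},t_i]$ are called its cells. Its information matrix is $C(\xi)=\mathbf X^T\mathbf\Sigma^{-1}\mathbf X$, where $\mathbf X$ has rows $f^T(t_i)$ and $\mathbf\Sigma=(K(t_i,t_j))$. The BLUE from the whole trajectory has variance $C^{-1}$, where $C$ is the Gram matrix of $f$ in the reproducing kernel Hilbert space $H(K)$ [see \cite{P61}]. For $p=\theta^Tf$ we have
\begin{equation}\label{forms}
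\theta^TC\theta=\|p\|_K^2,\qquad \theta^TC(\xi)\theta=\|p\|_{K,\xi}^2:=\min_{z\in Z_\xi}\|p-z\|_K^2,
\end{equation}
where $Z_\xi$ is the space of all $z\in H(K)$ which vanish on $\xi$. Norms and inner products without a subscript refer to $L^2$. We make the following assumption.

\begin{itemize}
\item[(K)] The space $H(K)$ is the Sobolev space $H^1[-1,1]$, and there is a continuous function $\omega>0$ such that $\langle p,q\rangle_K-\langle\omega\dot p,\omega\dot q\rangle$ is a compact bilinear form on $H^1[-1,1]$.
\end{itemize}

\begin{example}{\rm
Let $K(t,t')=u(t)v(t')$ for $t\le t'$ be a triangular kernel. We call it regular if $u$ and $v$ are positive and continuously differentiable with $\dot uv-u\dot v>0$. The usual transformation to a Brownian motion [see \cite{DKZ17}, Section 2] gives
$$
\|p\|_K^2=\frac{p^2(-1)}{u(-1)v(-1)}+\int_{-1}^1\frac{(\dot p-p\dot v/v)^2}{\dot uv-u\dot v}\,dt .
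$$
Hence (K) holds with $\omega=(\dot uv-u\dot v)^{-1/2}$. This function is constant for the Brownian motion and for the kernels $e^{-c|t-t'|}$. By the Feldman--H\'ajek theorem, (K) also holds for every centered Gaussian process whose law is equivalent to that of a process with a regular triangular kernel.}
\end{example}

The \emph{canonical efficiencies} of $\xi$ are the eigenvalues
$$
1\ge\lambda_0(\xi)\ge\lambda_1(\xi)\ge\dots\ge\lambda_m(\xi)\ge0
$$
of $C^{-1}C(\xi)$. They do not depend on the basis $f$. We denote their empirical distribution by $\nu_\xi$. A \emph{loss} is a convex non-increasing function $\varphi:(0,1]\to\mathbb R$, extended by $\varphi(0)=\varphi(0+)\le\infty$. It defines the criterion
\begin{equation}\label{crit}
\Phi_\varphi(\xi)=\frac1{m+1}\sum_{k=0}^m\varphi(\lambda_k(\xi))=\int\varphi\,d\nu_\xi ,
\end{equation}
which is to be minimized. The choice $\varphi(\lambda)=-\log\lambda$ gives $D$-optimality. The choice $\varphi(\lambda)=1/\lambda$ gives $A$-optimality in a parametrization with $C=I$. The corresponding $E$-criterion is to maximize $\lambda_m(\xi)$, the largest number $e$ with $C(\xi)\ge eC$.

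By the Brownian motion we mean the kernel $K(t,t')=c+\min(t,t')$ with $c>1$. Let $\Pi$ denote the orthogonal projection in $L^2[-1,1]$ onto the functions which are constant on each cell. Then
\begin{equation}\label{bm}
\|p\|_K^2=\frac{p^2(-1)}{c-1}+\|\dot p\|^2,\qquad \|p\|_{K,\xi}^2=\frac{p^2(-1)}{c-1}+\|\Pi\dot p\|^2 .
\end{equation}
Let $P_k$ be the orthogonal projection onto the polynomials of degree less than $k$, and let $T_k=P_k\Pi P_k$, regarded as an operator on this $k$-dimensional space. By \eqref{bm}, the canonical efficiencies for the Brownian motion are $1$ and the eigenvalues of $T_m$.

\section{Efficient designs for finite sample size}\label{sec3}

The \emph{Chebyshev design} $\xi_N^*$ has the points $t_i=-\cos(i\pi/N)$, $i=0,\dots,N$.

\begin{theorem}\label{thm1}
Let $1\le m\le N$ and consider the design $\xi_N^*$. Every polynomial $g$ of degree less than $m$ satisfies
\begin{equation}\label{ineq}
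\|\Pi g\|^2\ge S(m/N)\,\|g\|^2 .
\end{equation}
If the error process is a Brownian motion, then $\lambda_k(\xi_N^*)\ge S(k/N)$ for $k=0,\dots,m$. In particular, $C(\xi_N^*)\ge S(m/N)\,C$.
\end{theorem}

Averaging over the cells acts diagonally on the Chebyshev polynomials of the second kind, $U_{k-1}(\cos\phi)=\sin k\phi/\sin\phi$. These are not orthogonal in $L^2[-1,1]$, which leads to negative boundary terms. We will show that the boundary terms are compensated by the error of a quadrature formula, and we begin with an exact expression for this error.

Put $\delta=\pi/(2N)$, $\phi_i=(2i-1)\delta$, $b_j=2Nj$ and, for $0<r<2N$,
$$
E_j(r)=\prod_{l=1}^j\Big(1-\frac{r^2}{b_l^2}\Big)^{-1},\qquad \sigma_r=\frac{\sin r\delta}{r\delta}=\lim_{j\to\infty}\frac1{E_j(r)} .
$$
Let $X_j$ be the sum of $j$ independent random variables with densities $\frac12b_le^{-b_l|x|}$, $l=1,\dots,j$, and let $X_0=0$. Then $\mathbb E[\cosh rX_j]=E_j(r)$. Hence the tails $w_j(s)=\mathbb P(|X_j|>s)$ satisfy
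\begin{equation}\label{tail}
\int_0^\infty\sinh(rs)\,w_j(s)\,ds=\frac{E_j(r)-1}{r}.
\end{equation}
The law of $X_{j-1}$ is symmetric and unimodal, so that $\mathbb P(|X_{j-1}+x|\le s)$ is maximal at $x=0$. Consequently $w_j\ge w_{j-1}$. We write $w=\lim_jw_j$.

\begin{lemma}\label{quad}
Every polynomial $G$ of degree at most $2N-2$ satisfies
$$
2\delta\sum_{i=1}^N\sin\phi_i\,G(\cos\phi_i)=\int_{-1}^1G(t)\,dt+\sum_\pm\int_0^\infty G(\pm\cosh s)\sinh s\;w(s)\,ds .
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{quad}.}
It suffices to take $G=U_{r-1}$ with $1\le r\le2N-1$. For even $r$ both sides vanish by symmetry. For odd $r$ the left-hand side is $2\delta\sum_i\sin r\phi_i=2\delta/\sin r\delta=2/(r\sigma_r)$. We have $U_{r-1}(\cosh s)\sinh s=\sinh rs$. By \eqref{tail} and monotone convergence the right-hand side is therefore $2/r+(2/r)(1/\sigma_r-1)$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm1}.}
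Write $g=\sum_{k=1}^ma_kU_{k-1}$ and define $h=\sum_{k=1}^ma_k(\sigma_k/\sigma_m)U_{k-1}$. The cells are the intervals $[\cos(\phi_i+\delta),\cos(\phi_i-\delta)]$ of length $2\sin\delta\sin\phi_i$. Direct integration shows that the mean of $U_{k-1}$ over such a cell is $(\sigma_k/\sigma_1)U_{k-1}(\cos\phi_i)$ [see also \cite{BE24}, Section 3.2]. Thus Lemma \ref{quad}, applied to $G=h^2$, gives
$$
\|\Pi g\|^2=\frac{\sigma_m^2}{\sigma_1}\Big\{\|h\|^2+\sum_\pm\int_0^\infty h^2(\pm\cosh s)\sinh s\;w(s)\,ds\Big\}.
$$
As $\sigma_m^2=S(m/N)$ and $\sigma_1<1$, the inequality \eqref{ineq} follows from
\begin{equation}\label{goal}
\|g\|^2\le\|h\|^2+\sum_\pm\int_0^\infty h^2(\pm\cosh s)\sinh s\;w(s)\,ds .
\end{equation}

To prove \eqref{goal}, consider the operator $Lq=-\frac{d}{dt}\{(1-t^2)\dot q\}+t\dot q+q$ on the polynomials of degree less than $m$. It satisfies $LU_{k-1}=k^2U_{k-1}$. Its first term is the Legendre operator, whose largest eigenvalue on this space is $m(m-1)$. Integration by parts in the second term yields
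\begin{equation}\label{L}
\langle Lq,q\rangle\le\Big(m(m-1)+\frac12\Big)\|q\|^2+\frac12\sum_\pm q^2(\pm1)\le m^2\|q\|^2+\frac12\sum_\pm q^2(\pm1).
\end{equation}
We pass from $h$ to $g$ by one factor of the sine product at a time. Write $h=\sum_kh_kU_{k-1}$ and define
$$
g_j=\sum_{k=1}^mh_k\frac{E_j(k)}{E_j(m)}U_{k-1}.
$$
Then $g_0=h$, $g_j\to g$ and $g_{j-1}=g_j+(m^2-L)g_j/(b_j^2-m^2)$. We expand $\|g_{j-1}\|^2$, omit the squared norm of the second summand and use \eqref{L}. This gives
\begin{equation}\label{step}
\|g_j\|^2\le\|g_{j-1}\|^2+\frac{g_j^2(1)+g_j^2(-1)}{b_j^2-m^2}.
\end{equation}
Now consider the non-negative measure $\eta_j(ds)=\sinh s\,\{w_j(s)-w_{j-1}(s)\}\,ds$ on $(0,\infty)$. From \eqref{tail} and $E_j(k)-E_{j-1}(k)=k^2E_j(k)/b_j^2$ we obtain
$$
b_j^2\int U_{k-1}(\pm\cosh s)\,\eta_j(ds)=E_j(k)\,U_{k-1}(\pm1).
$$
It follows that $g_j(\pm1)=b_j^2E_j(m)^{-1}\int h(\pm\cosh s)\,\eta_j(ds)$, and that the total mass of $\eta_j$ is $E_j(1)/b_j^2\le E_j(m)/b_j^2$. By the Cauchy--Schwarz inequality,
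$$
\frac{g_j^2(\pm1)}{b_j^2-m^2}\le\frac{b_j^2}{(b_j^2-m^2)E_j(m)}\int h^2(\pm\cosh s)\,\eta_j(ds).
$$
The factor in front of the integral equals $1/E_{j-1}(m)\le1$. Since $\sum_j\eta_j(ds)=\sinh s\,w(s)\,ds$, summation of \eqref{step} over $j$ proves \eqref{goal}.

Finally, apply \eqref{ineq} with $k$ in place of $m$. By \eqref{bm} we obtain $\|p\|_{K,\xi_N^*}^2\ge S(k/N)\|p\|_K^2$ on the $(k+1)$-dimensional space of polynomials of degree at most $k$ (for $k=0$ this is obvious). The Courant--Fischer theorem gives the bound for $\lambda_k(\xi_N^*)$. \hfill$\Box$

\begin{remark}\label{rem1}{\rm
The guarantee also holds for the estimator $\hat\theta_n^*$ of \cite{DKZ17}. Consider a Brownian motion on $[a,b]$, $a>0$, and linearly independent polynomials $f$ of degree at most $m$ whose span does not contain $1$. In their notation,
$$
M=\int_a^b\dot f\dot f^Tdt,\qquad B=\sum_i\frac{[f(t_i)-f(t_{i-1})][f(t_i)-f(t_{i-1})]^T}{t_i-t_{i-1}},\qquad C=M+\frac{f(a)f^T(a)}a .
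$$
For the Chebyshev design on $[a,b]$, the inequality \eqref{ineq} gives $B\ge S(m/N)M$. Therefore
$$
{\rm Var}(\hat\theta_n^*)=C^{-1}\Big\{MB^{-1}M+\frac{f(a)f^T(a)}a\Big\}C^{-1}\le\frac{C^{-1}}{S(m/N)} .
$$}
\end{remark}

\section{Optimal designs for models with many parameters}\label{sec4}

From now on $m\to\infty$, and $N=N(m)\ge m$ satisfies $m/N\to\rho\in(0,1]$. The symbol $\xi$ stands for a sequence of designs with $N+1$ points. We write $t_i=-\cos\pi y_i$ with $0=y_0<\dots<y_N=1$, so that $\xi_N^*$ corresponds to $y_i=i/N$. Let $\nu_\rho$ be the image of the uniform distribution on $[0,1]$ under $y\mapsto S(\rho y)$, and put
$$
\Phi_\varphi^*(\rho)=\int_0^1\varphi(S(\rho y))\,dy .
$$

\begin{theorem}\label{thm2}
Consider model \eqref{model} with a kernel satisfying {\rm(K)}.
\begin{itemize}
\item[(a)] For every sequence of designs and every loss $\varphi$,
$$
\liminf\Phi_\varphi(\xi)\ge\Phi_\varphi^*(\rho),\qquad\limsup\lambda_m(\xi)\le S(\rho).
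$$
\item[(b)] For every loss, $\Phi_\varphi(\xi_N^*)\to\Phi_\varphi^*(\rho)$. If $N-m\to\infty$ or if $\omega$ is constant, then also $\lambda_m(\xi_N^*)\to S(\rho)$.
\item[(c)] Assume that $\Phi_\varphi(\xi)\to\Phi_\varphi^*(\rho)$ for one loss which is not constant on $[S(\rho),1]$, or that $\lambda_m(\xi)\to S(\rho)$. Then
\begin{equation}\label{clock}
\sum_{i=1}^N\Big|y_i-y_{i-1}-\frac1N\Big|\longrightarrow0 .
\end{equation}
\item[(d)] Conversely, \eqref{clock} implies that $\nu_\xi$ converges weakly to $\nu_\rho$.
\end{itemize}
\end{theorem}

The proof reduces the design problem to an inequality for a single cell. Define the normalized spacings $r_i=m(y_i-y_{i-1})$, so that $\sum_ir_i=m$ and \eqref{clock} is equivalent to $\sum_i|r_i-\rho|=o(m)$. Put $\Psi(r)=\int_0^rS(x)\,dx$. For a self-adjoint operator $A$ we write $\tr A_+$ for the sum of its positive eigenvalues. The following two lemmas are proved in the Appendix.

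\begin{lemma}\label{local}
Let $\alpha\in[0,1]$ and $k=\lfloor\alpha m\rfloor$. For every sequence of designs the following statements hold.
\begin{itemize}
\item[(i)] $\tr T_k=\sum_i\Psi(\alpha r_i)+o(m)$.
\item[(ii)] If $S(1)\le\tau\le1$, then $\tr(\tau-T_k)_+\ge(\tau-0.31)\sum_i\lfloor\alpha r_i/2\rfloor-o(m)$.
\item[(iii)] If \eqref{clock} holds, then $m^{-1}\tr T_m^2\to\int_0^1S^2(\rho y)\,dy$.
\end{itemize}
\end{lemma}

By (i), the Legendre polynomials with degree between $\alpha m$ and $m$ have total efficiency $\sum_i\psi_\alpha(r_i)+o(m)$, where
$$
\psi_\alpha(r)=\Psi(r)-\Psi(\alpha r).
$$
Equal spacings would maximize this sum asymptotically if $\psi_\alpha$ stayed below its tangent at $\rho$. This fails when $\rho$ and $\alpha$ are close to $1$, because the tangent then has negative slope. The failure is caused by long cells. Part (ii) shows that such cells also reduce the efficiency for polynomials of low degree, and the next lemma states that this second effect always prevails.

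\begin{lemma}\label{tangent}
Let $\alpha\in[0,1)$ and $\rho\in(0,1]$, and define for $r\ge0$
$$
\Gamma_\alpha(r)=\psi_\alpha(\rho)+\psi_\alpha'(\rho)(r-\rho)-\psi_\alpha(r)+(S(\alpha)-0.31)\lfloor\alpha r/2\rfloor .
$$
For every $\ve>0$ there is a constant $c>0$ such that $\Gamma_\alpha(r)\ge c\,(|r-\rho|-\ve)_+$ for all $r\ge0$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm2}.}
For a probability measure $\nu$ on $[0,1]$ let $H_\nu(\tau)=\int(\tau-\lambda)_+\,\nu(d\lambda)$. By Lemma \ref{kernel1} in Section \ref{sec6}, the kernel may be replaced by that of the Brownian motion in such integrals, that is
\begin{equation}\label{H}
H_{\nu_\xi}(\tau)=m^{-1}\tr(\tau-T_m)_++o(1).
\end{equation}
Every orthonormal system $\{g_j\}$ satisfies
\begin{equation}\label{peierls}
\tr A_+\ge\sum_j\langle Ag_j,g_j\rangle_+ .
\end{equation}
We apply this to $A=\tau-T_m$, using an eigenbasis of $T_k$ together with the normalized Legendre polynomials of degree $k,\dots,m-1$. This gives
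$$
\tr(\tau-T_m)_+\ge\big(\tau(m-k)-\tr T_m+\tr T_k\big)_++\tr(\tau-T_k)_+ .
$$
By Lemma \ref{local} we obtain, for $\alpha\in[0,1)$ and $S(1)\le\tau\le1$,
\begin{equation}\label{key0}
H_{\nu_\xi}(\tau)\ge\Big(\tau(1-\alpha)-\frac1m\sum_i\psi_\alpha(r_i)\Big)_++\frac{\tau-0.31}m\sum_i\lfloor\alpha r_i/2\rfloor-o(1).
\end{equation}
The function $S$ is strictly decreasing on $[0,1]$. Choose $\tau=S(\alpha\rho)\ge S(\alpha)$, so that $H_{\nu_\rho}(\tau)=\tau(1-\alpha)-\psi_\alpha(\rho)/\rho$. As $N/m\to1/\rho$ and $\sum_i(r_i-\rho)=o(m)$, it follows from \eqref{key0} that
\begin{equation}\label{key}
H_{\nu_\xi}(\tau)\ge H_{\nu_\rho}(\tau)+\frac1m\sum_i\Gamma_\alpha(r_i)-o(1).
\end{equation}
When $\alpha$ varies in $[0,1)$, the level $\tau$ covers the interval $(S(\rho),1]$.

Now take any subsequence along which $\nu_\xi\to\nu$ weakly and $m^{-1}\sum_i|r_i-\rho|\to\gamma$. The function $H_{\nu_\rho}$ vanishes on $[0,S(\rho)]$. Hence \eqref{key} and Lemma \ref{tangent} show that
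\begin{equation}\label{order}
H_\nu\ge H_{\nu_\rho}\ \text{ on }[0,1],\qquad\text{with strict inequality on $(S(\rho),1]$ if $\gamma>0$.}
\end{equation}

(a) Every loss has a representation $\varphi(\lambda)=\varphi(1)+\int(\tau-\lambda)_+\,\mu_\varphi(d\tau)$ with a non-negative measure $\mu_\varphi$ on $(0,1]$. It is also lower semicontinuous and bounded from below. Along the subsequence we therefore have
\begin{equation}\label{lower}
\liminf\Phi_\varphi(\xi)\ge\int\varphi\,d\nu=\Phi_\varphi^*(\rho)+\int(H_\nu-H_{\nu_\rho})\,d\mu_\varphi\ge\Phi_\varphi^*(\rho).
\end{equation}
For $\tau\in(S(\rho),1]$ we have $H_\nu(\tau)>0$, and thus eventually $\lambda_m(\xi)<\tau$. This proves (a).

(c) If $\varphi$ is not constant on $[S(\rho),1]$, then $\mu_\varphi((S(\rho),1])>0$. By \eqref{order}, equality in \eqref{lower} then forces $\gamma=0$, which proves \eqref{clock}.

Next assume that $\lambda_m(\xi)\to S(\rho)$. Then the left-hand side of \eqref{key0} tends to $0$ for $\tau=S(\rho)$, and so do both non-negative terms on the right, for every $\alpha\in(0,1)$. From the second term we see that the spacings $r_i\ge2/\alpha$ have sum $o(m)$. Hence every weak limit point $\mu$ of the empirical distribution of $r_1,\dots,r_N$ is supported on $[0,2]$ and has mean $\rho$. The first term gives $\int\psi_\alpha\,d\mu\ge(1-\alpha)\rho S(\rho)$. Dividing by $1-\alpha$ and letting $\alpha\to1$, we obtain $\int F\,d\mu\ge F(\rho)$ for $F(r)=rS(r)$. By \eqref{tan} in the Appendix, $F$ lies below its tangent at $\rho$ on $[0,2]$ and touches it at most at $\rho$ and $2$. So $\mu$ is supported on $\{\rho,2\}$, and it is the Dirac measure at $\rho$ because its mean is $\rho$. Since the means converge as well, \eqref{clock} follows.

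(d) The function $\Psi$ is Lipschitz continuous. Under \eqref{clock}, parts (i) and (iii) of Lemma \ref{local} and Lemma \ref{kernel1} therefore show that $\nu$ and $\nu_\rho$ have the same first two moments. We have $2\int_0^1H_\nu(\tau)\,d\tau=\int(1-\lambda)^2\nu(d\lambda)$, so that \eqref{order} yields $H_\nu=H_{\nu_\rho}$. Hence $\nu=\nu_\rho$.

(b) By (d) we have $\nu_{\xi_N^*}\to\nu_\rho$. By Lemma \ref{kernel2} the canonical efficiencies of $\xi_N^*$ are bounded away from $0$, so that the integrals of every loss converge. The statement about $\lambda_m$ follows from (a) and Lemma \ref{kernel2}. \hfill$\Box$

\begin{remark}{\rm ~
\begin{itemize}
\item[(a)] Parts (a)--(c) show that the exact $D$-optimal designs satisfy \eqref{clock}. This is stronger than convergence to the arcsine law. For example, if the differences $y_i-y_{i-1}$ alternate between $1/(2N)$ and $3/(2N)$, the design has the arcsine limit but is not asymptotically $D$-optimal. Optimality can therefore not be described by a limiting design measure.
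\item[(b)] Part (a) remains true for designs which do not contain the end points. Adding these points does not decrease any canonical efficiency and does not change $\rho$.
\item[(c)] Theorem \ref{thm2} concerns criteria which do not depend on the parametrization. For other criteria, such as the trace of the variance in the monomial basis, Theorem \ref{thm1} gives a lower bound for the efficiency of $\xi_N^*$, but we do not claim optimality.
\end{itemize}}
\end{remark}

\section{Some numerical examples}\label{sec5}

By Theorem \ref{thm2}, the best possible limiting efficiencies with respect to the trajectory are
$$
{\rm eff}_D=\exp\int_0^1\log S(\rho y)\,dy,\qquad{\rm eff}_A=\Big(\int_0^1\frac{dy}{S(\rho y)}\Big)^{-1},\qquad{\rm eff}_E=S(\rho).
$$
Some values are shown in Table \ref{tab1}. For $\rho=1$ the integrals can be evaluated, and we obtain ${\rm eff}_D=(e/\pi)^2$ and ${\rm eff}_A=1/(2\log2)$. Thus a saturated design, with one observation per parameter, still keeps about three quarters of the information in the sense of the $D$-criterion.

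\begin{table}[ht]
\caption{\label{tab1}\emph{Optimal limiting efficiencies (in percent). The value of ${\rm eff}_E$ for $\rho=1$ is attained under the conditions in Theorem \ref{thm2}(b).}}
\vspace{0.3cm}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
observations per parameter, $1/\rho$ & 1 & 2 & 3 & 4\\ \hline
${\rm eff}_D$ & 74.9 & 93.3 & 97.0 & 98.3\\ \hline
${\rm eff}_A$ & 72.1 & 93.1 & 96.9 & 98.3\\ \hline
${\rm eff}_E$ & 40.5 & 81.1 & 91.2 & 95.0\\ \hline
\end{tabular}
\end{table}

The theorem also determines the necessary sample size. Fix a level $S(\rho_0)$ with $0<\rho_0<1$, and let $n(m)$ be the smallest number of observations for which some design satisfies $C(\xi)\ge S(\rho_0)C$. Part (b) with $\rho<\rho_0$ and part (a) with $\rho>\rho_0$ show that $n(m)/m\to1/\rho_0$. To estimate \emph{every} linear combination of the parameters with efficiency $90\%$, $95\%$ or $99\%$, one needs asymptotically $2.81$, $4.01$ or $9.05$ observations per parameter.

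The uniform design is very efficient in the polynomial examples of \cite{DKZ17}, but it violates \eqref{clock}. In fact its smallest efficiency is exponentially small. By \cite{CR92} there is a constant $c_1>1$ such that, for large $m$, some polynomial $p$ of degree at most $m$ is bounded by $1$ at the $N+1$ equidistant points and has uniform norm at least $c_1^{m^2/N}$. For this polynomial $\|p\|_{K,\xi}^2=O(N^2)$, while $\|p\|_K^2$ grows exponentially in $m$.

\section{General covariance kernels}\label{sec6}

In this section we prove the two lemmas which reduce a kernel satisfying (K) to the Brownian motion. They do not depend on Theorem \ref{thm2}. Both proofs pass through the norm
$$
\|p\|_\omega^2=p^2(-1)+\|\omega\dot p\|^2 ,
$$
which belongs to a Brownian motion with a changed time scale. By (K) we have $\langle p,q\rangle_K=\langle(I+R)p,q\rangle_\omega$, where $R$ is compact and self-adjoint and $I+R$ is positive and invertible. Let $e_i$ and $\tilde e_i$ be the functions $1_{I_i}$ and $1_{I_i}/\omega$, normalized in $L^2$, and let $\tilde\Pi$ be the orthogonal projection onto the span of the $\tilde e_i$. Then
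\begin{equation}\label{om}
\|p\|_{\omega,\xi}^2=p^2(-1)+\|\tilde\Pi(\omega\dot p)\|^2 .
\end{equation}

\begin{lemma}\label{kernel1}
For every sequence of designs and every continuous function $h$ on $[0,1]$,
$$
\int h\,d\nu_\xi=m^{-1}\tr h(T_m)+o(1).
$$
\end{lemma}

\noindent{\bf Proof.}
We first replace $\|\cdot\|_K$ by $\|\cdot\|_\omega$. Given $\ve>0$, truncation of the spectral decomposition of $R$ yields an operator $R'$ of finite rank $d$ such that $(1-\ve)(I+R')\le I+R\le(1+\ve)(I+R')$. Both forms in \eqref{forms} inherit these bounds. Replacing $R$ by $R'$ therefore changes each canonical efficiency by $O(\ve)$. Let $z'(p)$ and $z(p)$ be the minimizers in \eqref{forms} for the norms given by $I+R'$ and by $I$. They depend linearly on $p$. The conditions
$$
R'p=R'(p-z(p))=R'(p-z'(p))=0
$$
define a subspace of codimension at most $3d$, on which both forms in \eqref{forms} are the same for the two norms. By interlacing, the two distribution functions of the canonical efficiencies differ by $O(d/m)$. As $\ve$ is arbitrary, we may assume that $R=0$.

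By \eqref{om}, the canonical efficiencies are now $1$ and the $m$ largest eigenvalues of $\tilde P\tilde\Pi\tilde P$, where $\tilde P$ is the orthogonal projection onto $\{\omega g:\deg g<m\}$. Since $\tilde P=\omega P_m\omega^{-1}\tilde P$ and the two projections have equal rank, the Hilbert--Schmidt norm satisfies
$$
\|\tilde P-P_m\|_{HS}^2=2\|(I-P_m)\tilde P\|_{HS}^2\le2\|\omega^{-1}\|_\infty^2\|(I-P_m)\omega P_m\|_{HS}^2 .
$$
If $\omega$ is a polynomial, the last operator has bounded rank. By uniform approximation the right-hand side is $o(m)$ for every continuous $\omega$. Next,
$$
\|\tilde\Pi-\Pi\|_{HS}^2=2\sum_i\big(1-\langle e_i,\tilde e_i\rangle^2\big)=o(m),
$$
because $\omega$ is uniformly continuous and at most $2/\ve$ cells are longer than $\ve$. Hence $\|\tilde P\tilde\Pi\tilde P-P_m\Pi P_m\|_{HS}^2=o(m)$, and the Hoffman--Wielandt inequality completes the proof. \hfill$\Box$

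\begin{lemma}\label{kernel2}
We have $\liminf\lambda_m(\xi_N^*)\ge S(\rho)(\min\omega/\max\omega)^2$. If $N-m\to\infty$, then $\liminf\lambda_m(\xi_N^*)\ge S(\rho)$.
\end{lemma}

\noindent{\bf Proof.}
Let $\lambda_m^\omega$ be the smallest canonical efficiency of $\xi_N^*$ for the norm $\|\cdot\|_\omega$. The maximal length of the cells tends to $0$, so that $\tilde\Pi-\Pi$ and $\Pi\omega-\omega\Pi$ tend to $0$ in operator norm. Uniformly over polynomials $g$ of degree less than $m$ with $\|g\|=1$, this gives
$$
\|\tilde\Pi(\omega g)\|=\|\Pi(\omega g)\|+o(1)=\|\omega\Pi g\|+o(1).
$$
The last expression and \eqref{ineq} prove the first assertion for $\lambda_m^\omega$. If $N-m\to\infty$, we approximate $\omega$ uniformly by a polynomial $\omega_d$ of degree $d$. Eventually $m+d\le N$, and \eqref{ineq} gives $\|\Pi(\omega_dg)\|^2\ge S((m+d)/N)\|\omega_dg\|^2$. This proves the second assertion for $\lambda_m^\omega$.

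It remains to show that $\lambda_m(\xi_N^*)\ge\lambda_m^\omega-o(1)$. With $\xi=\xi_N^*$ define the seminorm
$$
\ell_K(p)=\big(\|p\|_K^2-\|p\|_{K,\xi}^2\big)^{1/2}=\sup_{0\ne z\in Z_\xi}\frac{\langle p,z\rangle_K}{\|z\|_K},
$$
and define $\ell_\omega$ in the same way. A sequence $z_m\in Z_\xi$ which is bounded in $H^1$ tends to $0$ uniformly, and hence weakly in $H^1$. Therefore $\ell_K(p)\to0$ for fixed $p$. By the compactness of $R$ we also have $\ell_K-\ell_\omega\to0$ uniformly on bounded sets.

Choose polynomials $p_m$ of degree at most $m$ with $\|p_m\|_K=1$ and $\ell_K^2(p_m)=1-\lambda_m(\xi_N^*)$. After passing to a subsequence we may assume that $p_m\to p$ weakly. Choose polynomials $q_m$ of degree at most $m$ with $q_m\to p$ in $H^1$. Then $\ell_K(q_m)\to0$ and $p_m-q_m\to0$ weakly, so that
$$
\|p_m-q_m\|_\omega^2=\|p_m-q_m\|_K^2+o(1)=1-\|p\|_K^2+o(1).
$$
Consequently $1-\lambda_m(\xi_N^*)=\ell_\omega^2(p_m-q_m)+o(1)\le1-\lambda_m^\omega+o(1)$. \hfill$\Box$

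\setlength{\bibsep}{1pt}
\appendix
\section{Appendix: Technical details}

\subsection{Proof of Lemma \ref{local}}

The case $\alpha=0$ is trivial, so let $\alpha>0$. For a center $\bar y\in(0,1)$ define an isometry $V:L^2[-1,1]\to L^2(\mathbb R)$ by
$$
(Vg)(z)=\Big(\frac{\pi\sin\pi y}m\Big)^{1/2}g(-\cos\pi y),\qquad y=\bar y+\frac zm\in[0,1],
$$
and by $(Vg)(z)=0$ for other $z$. Let $\mathcal L_j$ be the orthonormal Legendre polynomial of degree $j$. Laplace's formula [see \cite{Sz75}, Theorem 8.21.2] states that
$$
(\pi\sin\pi y)^{1/2}\mathcal L_j(\cos\pi y)=\sqrt2\cos\Big(\big(j+\tfrac12\big)\pi y-\frac\pi4\Big)+O\Big(\frac1{j+1}\Big),
$$
uniformly on compact subsets of $(0,1)$. The sums $\sum_{j<k}\sin((j+\frac12)\pi(y+y'))$ are bounded on such sets. Hence $VP_kV^*$ has the kernel
\begin{equation}\label{sine}
\frac1m\sum_{j<k}\cos\frac{(j+\frac12)\pi(z-z')}m+O\Big(\frac{\log m}m\Big)\longrightarrow\int_0^\alpha\cos\pi x(z-z')\,dx .
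\end{equation}
The convergence is uniform for $\bar y\in[\ve,1-\ve]$ and bounded $z,z'$. The limit is the kernel of the orthogonal projection $P^{(\alpha)}$ onto the functions whose Fourier transform is supported in $[-\pi\alpha,\pi\alpha]$. Below we identify cells with their images $[y_{i-1},y_i]$, and $e_i$ is the normalized indicator function of $I_i$.

\medskip
(i) We have $\tr T_k=\sum_i\langle P_ke_i,e_i\rangle$. Fix $\ve>0$ and $A>0$, and distinguish three kinds of cells.

First let $r_i\le A$ and $[y_{i-1},y_i]\subset[\ve,1-\ve]$. With $\bar y=y_{i-1}$ we have $Ve_i=r_i^{-1/2}1_{[0,r_i]}(1+O(1/m))$. Since $|\int_0^re^{\mathrm i\pi xz}dz|^2=r^2S(rx)$, it follows from \eqref{sine} that, uniformly over these cells,
$$
\langle P_ke_i,e_i\rangle=\int_0^\alpha r_iS(r_ix)\,dx+o(1)=\Psi(\alpha r_i)+o(1).
$$
Secondly, at most $m/A$ cells have $r_i>A$, and both $\langle P_ke_i,e_i\rangle$ and $\Psi(\alpha r_i)$ lie in $[0,1]$.

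For large $m$ the remaining cells lie in $[0,2\ve]\cup[1-2\ve,1]$. By Bessel's inequality their contribution to $\tr T_k$ is at most the integral of the diagonal of the kernel of $P_k$ over this set. The full integral is $k$, and by \eqref{sine} the complement contributes $(1-4\ve)k+o(m)$. So these cells contribute at most $4\ve m+o(m)$. Their contribution to $\sum_i\Psi(\alpha r_i)$ is at most $4\ve m$, because $\Psi(r)\le r$. Letting $\ve\to0$ and $A\to\infty$ proves (i).

\medskip
(ii) The $i$-th cell contains $\lfloor\alpha r_i/2\rfloor$ non-overlapping intervals $J$ of length $2/(\alpha m)$ in the variable $y$. For each of them let $g_J$ be the function which vanishes outside $J$, is an increasing affine function of $t$ on $J$, and has integral $0$ and norm $1$. These functions are orthonormal, and $Qg_J=g_J$ for $Q=I-\Pi$. On the range of $P_k$ we have $\tau-T_k=P_kQP_k-(1-\tau)$, and the operators $P_kQP_k$ and $QP_kQ$ have the same non-zero eigenvalues. Thus \eqref{peierls} gives
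\begin{equation}\label{gJ}
\tr(\tau-T_k)_+=\tr\big(QP_kQ-(1-\tau)\big)_+\ge\sum_J\big(\langle P_kg_J,g_J\rangle-1+\tau\big)_+ .
\end{equation}
By \eqref{sine} and a change of scale, $\langle P_kg_J,g_J\rangle\to\beta:=\langle P^{(1)}g,g\rangle$ uniformly over $J\subset[\ve,1-\ve]$, where $g(z)=\sqrt{3/2}\,z\,1_{[-1,1]}(z)$. Put $j_0(x)=\sin x/x$ and $j_1=-j_0'$. The Fourier transform of $g$ has squared modulus $6j_1^2$, and $\{x(j_0^2+j_1^2)\}'=j_0^2-3j_1^2$. Therefore
$$
\beta=\frac6\pi\int_0^\pi j_1^2(x)\,dx=\frac2\pi\Big({\rm Si}(2\pi)-\frac1\pi\Big)>0.69,
$$
where ${\rm Si}(2\pi)=\int_0^{2\pi}j_0(x)\,dx=1.418\ldots$ For large $m$ each $J\subset[\ve,1-\ve]$ thus contributes at least $\tau-0.31$ to \eqref{gJ}. There are at most $\ve m+2$ other intervals, and (ii) follows.

\medskip
(iii) We have $\tr T_m^2=\sum_i\|\Pi P_me_i\|^2$, with summands in $[0,1]$. By \eqref{clock} and Markov's inequality there are sequences $A_m\to\infty$ and $\ve_m\to0$ such that all but $o(m)$ indices $i$ satisfy $A_m<i\le N-A_m$ and $\sum_{|j|\le A_m}|r_{i+j}-\rho|\le\ve_m$. Moreover, \eqref{clock} gives $\max_i|y_i-i/N|\to0$, so that at most $2\ve N+o(N)$ indices have $y_{i-1}\notin[\ve,1-\ve]$.

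Take any sequence $i=i(m)$ outside these two exceptional sets, and let $\bar y=y_{i-1}$. For every integer $j$ we have $Ve_{i+j}\to e^{(j)}:=\rho^{-1/2}1_{[j\rho,(j+1)\rho]}$ in $L^2(\mathbb R)$. By testing on functions with compact support we see that $V\Pi V^*$ converges strongly to the projection onto the span of the $e^{(j)}$. By \eqref{sine}, $VP_me_i\to P^{(1)}e^{(0)}$ locally uniformly. The squared norms $\langle P_me_i,e_i\rangle$ converge to $\|P^{(1)}e^{(0)}\|^2$, so that the convergence holds in $L^2(\mathbb R)$. Hence
$$
\|\Pi P_me_i\|^2\longrightarrow\sum_{j\in\mathbb Z}\langle P^{(1)}e^{(0)},e^{(j)}\rangle^2=\sum_{j\in\mathbb Z}\Big(\int_0^\rho S(x)\cos\pi jx\,dx\Big)^2=\int_0^\rho S^2(x)\,dx .
$$
The last step is Parseval's identity on $[-1,1]$ and uses $\rho\le1$. As the sequence $i(m)$ was arbitrary, the convergence is uniform over the non-exceptional indices. Now (iii) follows from $N/m\to1/\rho$ by letting $\ve\to0$. \hfill$\Box$

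\subsection{Proof of Lemma \ref{tangent}}

Write $S_1=S(1)=4/\pi^2>0.405$ and note that $S(x)\le S_1/x^2$. For $\alpha=0$ we have $\Gamma_0(r)=\int_\rho^r\{S(\rho)-S(x)\}\,dx$. The assertion then holds because $S(x)-S(\rho)$ has the sign of $\rho-x$ and $S(x)\to0$ as $x\to\infty$. So let $0<\alpha<1$.

The function
$$
F(x)=xS(x)=S_1\frac{\sin^2(\pi x/2)}x=\frac2\pi\int_0^1\sin(\pi xy)\,dy
$$
is strictly concave on $[0,1]$, and its tangent at $1$ is $S_1(2-x)$. The product formula for the cosine gives $\cos^2(\pi s/2)<1-s^2$ for $0<s<1$. Hence $F(x)<S_1(2-x)$ for $1<x<2$. On $[1,\infty)$ a tangent at a point $y<1$ lies strictly above the tangent at $1$. Therefore
\begin{equation}\label{tan}
F(x)\le F(y)+F'(y)(x-y)\qquad(0<y\le1,\ 0\le x\le2),
\end{equation}
with equality only for $x=y$ and for $(x,y)=(2,1)$.

Since $\psi_\alpha(r)=\int_\alpha^1F(ry)\,dy/y$, the function $\psi_\alpha$ is strictly concave on $[0,1]$. Thus it lies strictly below its tangent at $\rho$ on $[0,1]\setminus\{\rho\}$, and on $[1,\infty)$ this tangent is not smaller than the tangent at $1$. Define
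$$
\Delta(\alpha,r)=\psi_\alpha(r)-\psi_\alpha(1)+d\,(r-1),\qquad d=-\psi_\alpha'(1)=F(\alpha)-S_1 .
$$
We will prove that
\begin{align}
\Delta(\alpha,r)&<0&&\text{for }1<r\le2/\alpha,\label{c1}\\
\Delta(\alpha,r)&\le l\,(S(\alpha)-S_1)+0.08&&\text{for }r\ge2/\alpha,\quad l=\lfloor\alpha r/2\rfloor.\label{c2}
\end{align}
These inequalities imply the lemma. Indeed, by \eqref{c1}, $\Gamma_\alpha$ is bounded from below on $[0,2/\alpha]$ by a continuous function which is positive except for a zero at $\rho$. By \eqref{c2}, for $r\ge2/\alpha$ we have
$$
\Gamma_\alpha(r)\ge l\,(S_1-0.31)-0.08\ge0.015\,l\ge0.015\,\alpha r/4 .
$$

\medskip
\emph{Proof of \eqref{c1}.} For $1<r\le2$ the claim follows from \eqref{tan}, because
$$
\Delta(\alpha,r)=\int_\alpha^1\{F(ry)-F(y)-F'(y)(ry-y)\}\frac{dy}y .
$$
Now let $2<r\le2/\alpha$ and put $x=\alpha r\le2$. For $\alpha\le y\le x/2$ consider
$$
D(y)=\Delta(y,x/y)=\int_x^{x/y}S-\int_y^1S+S(y)(x-y)-S_1\Big(\frac xy-1\Big).
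$$
We already know that $D(x/2)=\Delta(x/2,2)\le0$ (with equality if $x=2$). So it suffices to show that
\begin{equation}\label{Dp}
D'(y)=\frac x{y^2}\Big\{S_1-S(x/y)+y^2S'(y)\Big(1-\frac yx\Big)\Big\}
\end{equation}
is positive for $\alpha<y<x/2$. Put $s=1-y$ and $q=x/y$. Then $q\ge2$ and $0\le1-2/q\le s$. We have $|\sin q\phi|\le q\sin\phi$ for $\phi\in[0,\pi/2]$. With $\phi=\frac\pi2(1-2/q)$ this gives $|\sin(\pi q/2)|\le q\sin(\pi s/2)$, and hence
$$
S_1-S(q)\ge S_1\cos^2(\pi s/2)=y^2S(y).
$$
The partial fraction expansion of the tangent gives $\pi\tan(\pi s/2)>4s/(1-s^2)$, so that
$$
0<-\frac{S'(y)}{S(y)}=\frac2{1-s}-\pi\tan\frac{\pi s}2<\frac2{1+s}.
$$
Since $0<1-y/x\le(1+s)/2$, the last term in the braces of \eqref{Dp} exceeds $-y^2S(y)$. Thus $D'(y)>0$, which proves \eqref{c1}.

\medskip
\emph{Proof of \eqref{c2}.} For $\alpha r\ge2$ we have $\psi_\alpha(r)\le S_1\int_{\alpha r}^rx^{-2}dx\le S_1(1-\alpha)/2$. Also $\psi_\alpha(1)\ge S_1(1-\alpha)$, and so
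$$
\Delta(\alpha,r)\le d\,(r-1)-0.2\,(1-\alpha).
$$
Since $F(1/2)=F(1)=S_1$, concavity shows that $d\le0$ for $\alpha\le1/2$. In this case \eqref{c2} is obvious.

Let $\alpha>1/2$, so that $d>0$. We have $F(3/4)=0.4612\ldots$ and $F'(3/4)=-0.0147\ldots$, and the tangent at $3/4$ shows that $F<0.465$ on $[1/2,1]$. Hence $d<0.06$. Moreover, \eqref{tan} gives $F(\alpha)\le S_1(2-\alpha)$, which is equivalent to $2d/\alpha\le S(\alpha)-S_1$. As $r<(2l+2)/\alpha$, we obtain
$$
\Delta(\alpha,r)\le l\,(S(\alpha)-S_1)+0.06\Big(\frac2\alpha-1\Big)-0.2\,(1-\alpha).
$$
The sum of the last two terms is convex in $\alpha$. It equals $0.08$ at $\alpha=1/2$ and $0.06$ at $\alpha=1$. This proves \eqref{c2} and completes the proof of the lemma. \hfill$\Box$

\end{document}
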